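# Small Taxes Restore Near-Feasible Equilibrium in Constrained Trading Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When the trades in a network share capacity, a competitive equilibrium can fail to exist even under full substitutability. We show that small taxes and a bounded adjustment of the capacities restore it in every network. Preferences are quasi-linear, valuations are $M^\natural$-concave and finite on a box, and each trade enters at most $\Delta$ polymatroid constraints. A trade is taxed at most a fraction $\varepsilon$ of its stake, which is a bound on its marginal value. Every agent then optimizes exactly, every trade clears, and no quota is exceeded by more than $K=O(\varepsilon^{-2}\log(2\Delta R))$ units, where $R$ is the ratio of the largest stake to the smallest. A general polymatroid is exceeded by a factor of at most $1+K/\kappa$, where $\kappa$ is its least positive marginal capacity. The bound does not depend on the size of the network. For equal stakes, small $\varepsilon$ and $\Delta\ge\varepsilon^{-3}$ it is optimal up to a constant. For small $\varepsilon$ and $\Delta\le\varepsilon^{-2}$ the optimal adjustment is $\sqrt\Delta/\varepsilon$, up to a factor polylogarithmic in $\Delta$, $R$ and the number of trades.

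## 1 Introduction

A trading network has a vertex for each agent and an arc for each possible trade, directed from seller to buyer. An agent may buy on some arcs and sell on others. With quasi-linear, fully substitutable preferences, there are prices at which both parties to each trade choose the same quantity (Hatfield et al. 2013). This reflects the integrality of submodular flows (Candogan, Epitropou, and Vohra 2021).

Trades between different pairs of agents often use a common grid or count against a common quota. Kizilkale and Vohra (2020) model this with a polymatroid constraint on the arcs. They obtain an equilibrium when valuations separate into a buying part and a selling part, one of which is linear. They also give a two-agent network with no equilibrium. Other existence results restrict the constraints or the network (Kojima, Sun, and Yu 2020; Jalota, Ostrovsky, and Pavone 2022; Amin et al. 2023). We ask how well prices can ration shared capacity without such restrictions.

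The usual remedy for non-existence is to adjust capacities slightly (Budish 2011; Nguyen and Vohra 2024). Here that remedy fails. One agent's substitution forces her partner to substitute, and so on, so a tiny change in a toll can reverse an arbitrarily long chain of trades. Even with one quota in a two-sided market, the adjustment required can be proportional to the number of trades. We therefore also permit a small tax on each trade: at most $\varepsilon$ times its *stake*, a bound on the marginal value of that trade to either party.

Our main result, Theorem 3.1, is that this suffices. It applies to any network, any $M^\natural$-concave valuations that are finite on a box, and any collection of polymatroids. If each trade enters at most $\Delta$ of the polymatroids and the stakes differ by a factor of at most $R$, an adjustment of
$$K=O\big(\varepsilon^{-2}\log(2\Delta R)\big)$$
is enough. For a quota, $K$ is an additive error. For a general polymatroid it is measured against the least positive marginal capacity. The numbers of agents, trades and constraints play no further role. Theorem 4.1 gives a second bound, $O(\sqrt\Delta\,\varepsilon^{-1}\log^4(2\Delta mR))$ for a network with $m$ arcs, which has a better dependence on $\varepsilon$.

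Theorem 5.1 gives lower bounds for small $\varepsilon$, in two-sided markets with quotas and equal stakes. They match the first bound up to a constant when $\Delta\ge\varepsilon^{-3}$, and the second up to its logarithmic factor when $\Delta\le\varepsilon^{-2}$. Up to logarithmic factors, the worst-case adjustment is therefore
$$\varepsilon^{-1}\min\{\sqrt\Delta,\ \varepsilon^{-1}\}.$$

The closest earlier result is that of Nguyen and Vohra (2024), who bound excess demand good by good in terms of how far preferences are from substitutes. If the network is viewed as a single consumer of capacity, their parameter grows with the length of its chains. If trades are viewed as goods, buyer and seller need not agree on them. The Shapley–Folkman bound of Maggiar and Candogan (2026) for M-convex agents grows with the number of coupling constraints. Milgrom and Watt (2022) use a wedge between buying and selling prices in non-convex markets, but allow some supply to go unallocated. Here every trade clears exactly.

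Several of our tools are borrowed. Approximate optimality and best-ratio cycles come from minimum cost flows (Goldberg and Tarjan 1989), and exponential tolls from packing algorithms (Plotkin, Shmoys, and Tardos 1995). Arora, Frieze, and Kaplan (2002) and Chekuri, Vondrák, and Zenklusen (2011) round matchings by cutting long alternating cycles. Cutting loses little welfare in total, but it can leave the agents at the cuts far from optimizing. We must leave no such agent.

Section 2 sets up the model and collects facts from discrete convexity. Sections 3 and 4 prove the upper bounds and Section 5 the lower bounds.

## 2 Notation

Let $G=(N,E)$ be a directed multigraph without loops and let $m=|E|$. Agent $i$ sells on the arcs $\delta_+(i)$ and buys on the arcs $\delta_-(i)$. An **outcome** is an element of $X=\{x\in\mathbb Z^E:0\le x\le\bar x\}$, where $\bar x\in\mathbb Z_+^E$ is arbitrary. We write $x(S)=\sum_{e\in S}x_e$, and $\chi_S$ for the incidence vector of $S$.

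Agent $i$'s **bundle** is the restriction of $x$ to her arcs. Her **net-flow** $y^i$ is her bundle with the signs on $\delta_-(i)$ reversed. Her valuation $w_i$ is finite on all bundles that come from $X$ and is $-\infty$ elsewhere. It is $M^\natural$-concave as a function of her net-flow. We identify bundles with net-flows and write $W(x)=\sum_i w_i(x)$.

DEFINITION 2.1 *Positive numbers $(v_e)_{e\in E}$ are **stakes** if $|w_i(x+\chi_e)-w_i(x)|\le v_e$ for all $i$ whenever $x,x+\chi_e\in X$.*

Fix stakes and set $v_{\min}=\min_e v_e$, $R=\max_e v_e/v_{\min}$ and $\|d\|_v=\sum_e v_e|d_e|$.

If the seller on $e$ receives $p_e$ and the buyer pays $q_e$, agent $i$'s utility is
$$u_i(x)=w_i(x)+\sum_{e\in\delta_+(i)}p_ex_e-\sum_{e\in\delta_-(i)}q_ex_e .$$
She **demands** the bundles that maximize $u_i$, and $D_i$ denotes the set of them. Note that $\sum_iu_i(x)=W(x)-(q-p)\cdot x$.

There are finitely many constraints. Constraint $k$ consists of a set $E_k\subseteq E$ and a monotone submodular function $f_k$ on $E_k$, with $f_k(\emptyset)=0$ and $f_k(\{e\})>0$ for $e\in E_k$. It requires $x$ to lie in
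$$P_k=\{x\in\mathbb R_+^E: x(S)\le f_k(S)\ \ \forall S\subseteq E_k\}.$$
Each arc lies in at most $\Delta$ of the sets $E_k$. We call the integer $\Delta\ge1$ the **overlap**.

The **closure** of $S\subseteq E_k$ is the largest superset of $S$ with the same value of $f_k$. A **flat** is a set equal to its closure. Let $\kappa_k$ be the least positive value of $f_k(S\cup\{e\})-f_k(S)$. Nguyen (2026) uses this quantity to measure market thickness. It is at least 1 when $f_k$ is integer valued. A **quota** $x(E_k)\le b$ is the case $f_k(S)=b$ for all $S\ne\emptyset$. Its only non-empty flat is $E_k$, and $\kappa_k=b$.

DEFINITION 2.2 *An **$(\varepsilon,K)$-equilibrium** consists of an outcome $x$, prices $p$, taxes $0\le\eta_e\le\varepsilon v_e$, and tolls $\lambda_{kF}\ge0$ on the non-empty flats $F$ of each $f_k$. With $t=\sum_{k,F}\lambda_{kF}\chi_F$, they must satisfy:*

- *(E1) every agent demands her bundle in $x$ when sellers receive $p$ and buyers pay $p+t+\eta$;*
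- *(E2) $x(S)\le(1+K/\kappa_k)f_k(S)$ for all $k$ and $S\subseteq E_k$;*
- *(E3) $x(F)\ge(1-K/\kappa_k)f_k(F)$ whenever $\lambda_{kF}>0$.*

A $(0,0)$-equilibrium is a competitive equilibrium in which capacity is priced. For a quota, (E2) says that it is exceeded by at most $K$ units. Condition (E3) says that it carries a toll only if it is within $K$ units of being full.

### 2.1 Background on Discrete Convexity

A function $g:\mathbb Z^n\to\mathbb R\cup\{-\infty\}$ is **$M^\natural$-concave** if the following holds for all $y,y'$ in its domain and all $a$ with $y_a>y'_a$. There is a vector $d$, equal either to $\chi_a$ or to $\chi_a-\chi_b$ for some $b$ with $y_b<y'_b$, such that $g(y)+g(y')\le g(y-d)+g(y'+d)$. An **integral g-polymatroid** is the projection of an integral base polyhedron along one coordinate.

THEOREM 2.1 *(Murota 2003, Chapters 4 and 6 and Theorem 8.17; Frank and Tardos 1988)*

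1. *$M^\natural$-concavity is preserved by adding separable concave functions, by sums over disjoint sets of variables, by restriction to a box, and by supremal convolution.*
2. *If $g_1,g_2$ are $M^\natural$-concave and $y^*$ maximizes $g_1+g_2$, there is a vector $\pi$ such that $y^*$ maximizes both $g_1(y)+\pi\cdot y$ and $g_2(y)-\pi\cdot y$.*
3. *The maximizers of an $M^\natural$-concave function are the integer points of an integral g-polymatroid.*
4. *Products of integral g-polymatroids, and their non-empty intersections with integral boxes, are integral g-polymatroids. The intersection of two integral g-polymatroids is an integral polyhedron.*

We also need the standard description of faces.

LEMMA 2.1 *Let $Q$ be an integral g-polymatroid contained in an integral unit box, and let $y\in Q$. The fractional coordinates of $y$ can be partitioned into **blocks**, each of size at least two, and a possibly empty **free part**, so that the smallest face of $Q$ containing $y$ has the following properties.*

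1. *Its affine hull is obtained by fixing the integer coordinates of $y$ and the sum over each block. These sums are integers.*
2. *It is the product of its projections onto the integer coordinates, the individual blocks and the free part.*

**Proof.** Append a coordinate to turn $Q$ into an integral base polytope, and take a maximal chain of sets that are tight at $y$. The face is the product of the base polytopes of the minors between consecutive members of the chain (Fujishige 2005, Section 3.3). By maximality, the only equation of each factor fixes its sum, which is an integer. An integer coordinate of $y$ is at a bound of the box, so it is constant on the face and forms a factor by itself. A fractional coordinate cannot form a factor by itself. The factor containing the appended coordinate gives the free part, and the other factors of size at least two give the blocks. ∎

Suppose each agent has such a polytope $Q_i$, and $x\in\mathbb R^E$ gives each agent a net-flow in $Q_i$. The **block graph** has a vertex for every block of every agent. It has one more vertex, the **root**, which stands for all the free parts. Each fractional arc gives an edge from the seller's part containing it to the buyer's part containing it. By Lemma 2.1, a direction keeps every agent in the affine hull of her face exactly when it is a (signed) circulation in the block graph.

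### 2.2 Approximate Optimality

DEFINITION 2.3 *An outcome $x$ is **$\theta$-optimal at $t\in\mathbb R^E$** if for all $z\in X$,*
$$W(z)-t\cdot z\le W(x)-t\cdot x+\theta\|z-x\|_v .$$

LEMMA 2.2 *If $x$ is $\theta$-optimal at $t$, there are prices $p,q$ with $|q_e-p_e-t_e|\le\theta v_e$ at which every agent demands her bundle in $x$.*

**Proof.** Let $g_1=\sum_iw_i(y^i)$, a function with two coordinates for each arc. Let $g_2$ be finite only when the seller's and buyer's coordinates on each arc $e$ have the form $(z_e,-z_e)$. There let it equal $-t\cdot z-\theta\|z-x\|_v$. Both functions are $M^\natural$-concave, and the net-flow of $x$ maximizes their sum. Take $\pi$ from Theorem 2.1, and let $p_e,q_e$ be its seller's and buyer's coordinates on $e$. The statement about $g_1$ says that every agent demands her bundle. The statement about $g_2$ says that $x_e$ maximizes $(q_e-p_e-t_e)z_e-\theta v_e|z_e-x_e|$ over $z_e\in\mathbb Z$. This gives the bound. ∎

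COROLLARY 2.1 *Lower the seller's valuation by $\varepsilon v_e/2$ per unit on each arc $e$, and use the stakes $2v$. Suppose $x$ and $\lambda$ satisfy (E2) and (E3), and $x$ is $\varepsilon/4$-optimal at $t$ in this modified network. Then $x$ and $\lambda$ are part of an $(\varepsilon,K)$-equilibrium of the original network.*

**Proof.** Lemma 2.2 gives $p',q$ with $|q_e-p'_e-t_e|\le\varepsilon v_e/2$. Take $p=p'-\varepsilon v/2$ and $\eta=q-p-t$. ∎

The modification does not change $R$. In Sections 3 and 4 it is therefore enough to find, in an arbitrary network and for $\theta=\varepsilon/4$, tolls and a $\theta$-optimal outcome satisfying (E2) and (E3).

LEMMA 2.3 *Let $u_i$ be $w_i$ plus a separable function. Suppose two maximizers of $u_i$ take the values $n$ and $n+1$ on arc $e$. Then changing coordinate $e$ between $n$ and $n+1$ in any bundle changes $u_i$ by at most $2v_e$.*

**Proof.** As the other coordinates vary, the increment of $u_i$ from $n$ to $n+1$ stays in an interval of length $2v_e$. It is non-positive at the first maximizer and non-negative at the second. ∎

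## 3 Arbitrary Overlap

We replace the constraints by a smooth congestion cost, maximize welfare net of that cost, and charge marginal cost as a toll. Marginal cost is accurate only for small changes in the outcome. The key step is to show that only small changes need to be considered.

LEMMA 3.1 *Let $0<\theta\le1$ and $\ell=\lceil8/\theta\rceil$. If $x$ is not $\theta$-optimal at $t$, there is an outcome $z$ with $\|z-x\|_1\le3\ell$ and*
$$W(z)-W(x)-t\cdot(z-x)>\tfrac\theta2\|z-x\|_v ,$$
*such that $t_e\le2v_e$ whenever $z_e>x_e$.*

**Proof.** Let $U(z)=W(z)-t\cdot z$ and
$$\mu=\max_{z\in X\setminus\{x\}}\frac{U(z)-U(x)}{\|z-x\|_v}>\theta .$$
The function $U_\mu(z)=U(z)-\mu\|z-x\|_v$ is maximized at $x$ and at some other outcome. Subtract each term $\mu v_e|z_e-x_e|$ from the valuation of the seller on $e$. This preserves $M^\natural$-concavity. Lemma 2.2 with $\theta=0$ gives prices at which all the modified agents demand $x$ and their utilities sum to $U_\mu$. Hence an outcome maximizes $U_\mu$ exactly when all of them demand it.

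Consider the real vectors that give each agent a point of $\operatorname{conv}D_i$. They form a convex set containing $x$ and another point. Choose a unit box that has $x$ as a vertex and contains a second point of this set. Let $M$ be the part of the set in the box, and let $Q_i$ be the part of $\operatorname{conv}D_i$ in the box. In net-flow coordinates, $M$ is the intersection of $\prod_iQ_i$ with the g-polymatroid in which the two coordinates of each arc sum to zero. So $M$ is an integral polytope.

Let $x'$ be a vertex of $M$ adjacent to $x$, and let $C$ be the support of $x'-x$. Form the block graph at $(x+x')/2$. Its edge set is $C$. Its circulations are the directions of the edge $[x,x']$ of $M$, so they are the multiples of one nowhere-zero vector. Therefore the edges of the block graph form a single cycle.

If $x'_e>x_e$, then $U_\mu(x')\ge U_\mu(x'-\chi_e)$ gives $t_e\le2v_e$. So if $|C|\le3\ell$ we can take $z=x'$.

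Otherwise divide the cycle into consecutive windows of $\ell$ edges, letting the last window have up to $2\ell-1$ edges. Mark an edge of least stake in each window. Call the marked edges $e_1,e_2,\dots$ in cyclic order. Their total stake is at most $v(C)/\ell$. Deleting them splits the cycle into segments. Let $C_j$ consist of $e_{j+1}$ and the edges of the segment between $e_j$ and $e_{j+1}$. The sets $C_j$ partition $C$, and each has at most $3\ell$ elements. Let $z^j$ equal $x'$ on $C_j$ and $x$ elsewhere.

Fix $j$. Give each agent the bundle that equals $x'$ on those of her parts whose vertex lies in segment $j$, and equals $x$ elsewhere. Her bundles in $x$ and $x'$ both lie in the smallest face of $Q_i$ containing their midpoint. By the product structure in Lemma 2.1, so does the new bundle, and hence she demands it.

These bundles agree with $z^j$ except in two places: the end of $e_j$ inside the segment and the end of $e_{j+1}$ outside it. By Lemma 2.3,
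$$U_\mu(z^j)\ge U_\mu(x)-2v_{e_j}-2v_{e_{j+1}}.$$
Summing over $j$ gives
$$\sum_j\big(U(z^j)-U(x)\big)\ge\Big(\mu-\frac4\ell\Big)v(C)>\frac\theta2\sum_j\|z^j-x\|_v .$$
One of the $z^j$ is therefore as required. ∎

Next we measure congestion. Fix a constraint and drop the index $k$. For $x\in\mathbb R_+^E$ and $s\ge0$, let $F_s(x)$ be the largest maximizer of the supermodular function
$$S\mapsto x(S)-(1+s/\kappa)f(S).$$
This set is a flat, it satisfies $x(F_s(x))\ge f(F_s(x))$, and it is empty for $s>x(E)$. These sets belong to the principal partition of the polymatroid (Fujishige 2005). Huang and Sellier (2024) use a stability property of the following kind for matroids.

LEMMA 3.2 *If $x,x'\ge0$ and $\|x-x'\|_1\le n$, then $F_{s+n}(x')\subseteq F_s(x)$.*

**Proof.** Write $F=F_s(x)$ and $F'=F_{s+n}(x')$, and suppose $A=F'\setminus F$ is non-empty. Let $g=f(F\cup F')-f(F)$. Since $F$ is the largest maximizer, $0\le x(A)<(1+s/\kappa)g$. So $g>0$, and hence $g\ge\kappa$. Optimality of $F'$ and submodularity give
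$$x'(A)\ge\Big(1+\frac{s+n}\kappa\Big)\big(f(F')-f(F\cap F')\big)\ge\Big(1+\frac{s+n}\kappa\Big)g .$$
Thus $x'(A)-x(A)>ng/\kappa\ge n$, a contradiction. ∎

Taking $x'=x$ shows that $F_s(x)$ shrinks as $s$ grows. Let $\sigma_e(x)=\sup\{s\ge0:e\in F_s(x)\}$, with $\sigma_e(x)=0$ if there is no such $s$. The lemma gives
$$|\sigma_e(x)-\sigma_e(x')|\le\|x-x'\|_1. \tag{1}$$

THEOREM 3.1 *For every network as in Section 2 and every $0<\varepsilon\le1$, there is an $(\varepsilon,K)$-equilibrium with*
$$K=7000\,\varepsilon^{-2}\ln(1+3\Delta R).$$
*In it, every flat with a positive toll satisfies $x(F)\ge f_k(F)$. Moreover $W(x)\ge W(z)-\varepsilon\,v\cdot z$ for every outcome $z\in\bigcap_kP_k$.*

**Proof.** We use Corollary 2.1. Let $\theta=\varepsilon/4$, $\ell=\lceil8/\theta\rceil$, $B=48\ell/\theta$ and
$$h(s)=\frac{v_{\min}}\Delta\big(e^{s/B}-1\big).$$
Define a cost and a toll vector by
$$c(x)=\sum_k\int_0^\infty h'(s)\max_{S\subseteq E_k}\Big[x(S)-\Big(1+\frac s{\kappa_k}\Big)f_k(S)\Big]ds,\qquad t(x)=\sum_k\int_0^\infty h'(s)\,\chi_{F^k_s(x)}\,ds .$$
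Then $t(x)$ is a subgradient of $c$ at $x$. It is a non-negative combination of incidence vectors of flats with $x(F)\ge f_k(F)$. We take the coefficients as the tolls, so (E3) holds in the stronger form claimed.

We have $t_e(x)=\sum_{k:e\in E_k}h(\sigma^k_e(x))$, a sum of at most $\Delta$ terms. If $\|z-x\|_1\le n\le B$, then (1) gives
$$|t_e(z)-t_e(x)|\le(e^{n/B}-1)\big(t_e(x)+v_{\min}\big)\le\frac{2n}B\big(t_e(x)+v_e\big). \tag{2}$$

Now let $x$ maximize $W-c$ over $X$. For every outcome $z$,
$$W(z)-W(x)\le c(z)-c(x)\le t(z)\cdot(z-x). \tag{3}$$
If $x_e>0$, taking $z=x-\chi_e$ gives $t_e(z)\le2v_e$. Applying (2) with the two points exchanged, we obtain
$$t_e(x)\le3v_e\quad\text{whenever }x_e>0. \tag{4}$$
For such arcs, $\sigma_e^k(x)\le B\ln(1+3\Delta R)\le K$, since $B\le432/\theta^2=6912/\varepsilon^2$. So for $s>K$ the vector $x$ vanishes on $F^k_s(x)$, and the maximum in the definition of $c$ is zero. Letting $s$ decrease to $K$ gives (E2).

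Suppose $x$ is not $\theta$-optimal at $t(x)$, and take $z$ from Lemma 3.1. Every arc with $z_e\ne x_e$ has $t_e(x)\le3v_e$. This follows from the lemma if $z_e>x_e$, and from (4) if $z_e<x_e$. On these arcs (2) gives $|t_e(z)-t_e(x)|\le24\ell v_e/B=\theta v_e/2$. Then (3) yields
$$W(z)-W(x)-t(x)\cdot(z-x)\le\tfrac\theta2\|z-x\|_v ,$$
which contradicts the choice of $z$. So $x$ is $\theta$-optimal, and Corollary 2.1 gives the equilibrium.

Finally, in the original network (E1) implies that $x$ maximizes $W(z)-(t+\eta)\cdot z$. If $z\in\bigcap_kP_k$, then $t\cdot z\le\sum_{k,F}\lambda_{kF}f_k(F)\le t\cdot x$. Hence $W(x)\ge W(z)-\eta\cdot z\ge W(z)-\varepsilon\,v\cdot z$. ∎

When capacities are large, they need not be exceeded at all.

COROLLARY 3.1 *Let $K$ be as in Theorem 3.1. If $\kappa_k>K$ for all $k$, there is an $(\varepsilon,K)$-equilibrium with $x\in\bigcap_kP_k$.*

**Proof.** Apply the theorem to $f'_k=(1-K/\kappa_k)f_k$. It has the same flats as $f_k$, and $\kappa'_k=\kappa_k-K$. So $(1+K/\kappa'_k)f'_k=f_k$. ∎

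Hard individual limits, such as unit demand, can also be allowed.

COROLLARY 3.2 *Suppose each $w_i$ is $M^\natural$-concave but finite only on a non-empty downward closed set of bundles, and the stake condition holds within that set. Then there is an $(\varepsilon,9K)$-equilibrium, with $K$ as in Theorem 3.1.*

**Proof.** For a bundle $x$ in the box, let $\tilde w_i(x)=\max_{0\le x'\le x}\{w_i(x')-3\|x-x'\|_v\}$. This convolution is $M^\natural$-concave and agrees with $w_i$ where $w_i$ is finite. Its increments on arc $e$ lie in $[-3v_e,v_e]$. Apply Theorem 3.1 to these valuations with stakes $3v$ and parameter $\varepsilon/3$.

Suppose agent $i$'s equilibrium bundle were outside the domain of $w_i$. Then removing one unit from some arc $e$ would raise $\tilde w_i$ by $3v_e$. It would lower her partner's value by at most $v_e$ and save $t_e+\eta_e\ge0$. This contradicts (E1). So every bundle lies in the original domain, and since $\tilde w_i\ge w_i$, it is demanded under $w_i$. ∎

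## 4 Limited Overlap

We now improve the dependence on $\varepsilon$ when $\Delta$ is small. This covers the case of a single polymatroid. We round a fractional equilibrium so that buyer and seller disagree on only a few arcs. We then solve for a new fractional equilibrium close to the rounded one, and repeat until no disagreement remains.

The rounding step uses the constraint dropping of Beck and Fiala (1981) and the matroid refinement of Linhares et al. (2018). Its exponential potential follows work on discrepancy by Levy, Ramadas, and Rothvoss (2017), Bansal, Dadush, and Garg (2019), and Bansal, Laddha, and Vempala (2022).

LEMMA 4.1 *Let each agent have a bounded integral g-polymatroid $Q_i$. Let $x\in\mathbb R_+^E$ give each agent a point of $Q_i$, and let $x\in r_kP_k$ for all $k$, where $r_k\ge1$. Let $\mathcal A$ be a list of non-empty subsets of $E$. Suppose each arc lies in at most $\Delta'\ge1$ sets, counting both the $E_k$ and the members of $\mathcal A$. For an integer $\ell\ge1$ put*
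$$K_1=72\,\ell\sqrt{\Delta'}\,\ln(16\Delta'm^2),\qquad\varphi_e(\xi)=(\xi-\lfloor x_e\rfloor)(\lceil x_e\rceil-\xi).$$
*Then each agent can round her coordinates of $x$ up or down to an integer point of $Q_i$ so that the following hold, where $z\in\mathbb Z^E$ is the vector of the sellers' choices.*

1. *$z\in(r_k+K_1/\kappa_k)P_k$ for all $k$.*
2. *$|z(A)-x(A)|\le K_1$ for all $A\in\mathcal A$.*
3. *The arcs on which buyer and seller disagree have total stake at most $\frac{16}\ell\sum_ev_e\varphi_e(x_e)$.*

**Proof.** We may assume that $x$ is not integral. Intersect each $Q_i$ with the box $[\lfloor x\rfloor,\lceil x\rceil]$.

*The state.* Each agent holds a point of $Q_i$, initially given by $x$. Let $\xi_e$ and $\xi'_e$ be the seller's and buyer's current values on $e$. They are equal unless $e$ has been **cut**. Call $e$ fractional if $\xi_e$ is. Some arcs will be marked as **charged**. At first no arc is cut or charged.

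In the block graph, a cut arc gives one edge for each party whose value is fractional. That edge joins the party's part to the root. A **thread** is a walk with distinct edges whose inner vertices are all blocks of size two.

Each $E_k$ is divided into an ordered list of **layers**, initially just one. For a layer $L$, let $L^-$ be the union of the earlier layers, and let $f_L(S)=f_k(S\cup L^-)-f_k(L^-)$ for $S\subseteq L$. Positive increments of $f_L$ are at least $\kappa_k$. The layers and the members of $\mathcal A$ are called **items**. An item is **active** until it is **released**. For each active layer we maintain
$$\xi(S)\le r_kf_L(S)\quad\forall S\subseteq L. \tag{5}$$

*The potential.* When an arc $e$ is cut, let $n_e$ be an integer nearest to its value at that time. Put
$$\Gamma=\frac4\ell\sum_{e\text{ uncharged}}v_e\varphi_e(\xi_e)+\sum_{e\text{ cut}}v_e\big(|\xi_e-n_e|+|\xi'_e-n_e|\big),$$
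and let $\Gamma_0>0$ be its initial value. The absolute values are affine on the box, so $\Gamma$ is concave. Let $\alpha=1/(72\ell\sqrt{\Delta'})$ and $\beta=72\alpha^2\ell$, so that $\beta\le\alpha$. The potential is
$$\Psi=\frac\Gamma{4\Gamma_0}+\frac1{4m}\sum_e\big(\varphi_e(\xi_e)+\varphi_e(\xi'_e)\big)+\sum_a\Phi_a .$$
The last sum starts empty, so initially $\Psi\le3/8$. Terms are added to it when items are released. Each has the form
$$\Phi_a=\exp\Big(\pm\alpha\big(\xi(A_a)-\xi^\circ(A_a)\big)-\alpha K_a+\beta\sum_{e\in A_a}\varphi_e(\xi_e)\Big),$$
where $\xi^\circ$ is the value of $\xi$ when the term is added.

We repeatedly apply the first of the following four steps that is available.

*Split.* Suppose (5) is tight for a non-empty proper subset $S$ of an active layer $L$. Replace $L$ by the active layers $S$ and $L\setminus S$, in that order. Both satisfy (5).

*Release.* Release an active item that has at most $18\Delta'\ell$ fractional arcs. If it is a set $A\in\mathcal A$, add two terms, one of each sign, with $A_a=A$ and $K_a=K_1$. If it is a layer $L$, add a term for each flat $F$ of $f_L$ with $f_L(F)>0$. This term has the plus sign, $A_a=F$ and $K_a=K_1f_L(F)/\kappa_k$.

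When a term is added, $\beta\sum_{e\in A_a}\varphi_e(\xi_e)\le1/16$, so the term is at most $2e^{-\alpha K_a}$. A flat with $j\kappa_k\le f_L(F)<(j+1)\kappa_k$ is the closure of at most $j$ arcs, so there are at most $(2m)^j$ such flats. Also $e^{-\alpha K_1}=1/(16\Delta'm^2)$. Releasing a layer therefore raises $\Psi$ by at most
$$2\sum_{j\ge1}(8\Delta'm)^{-j}\le\frac1{2\Delta'm}.$$
The same bound holds for a member of $\mathcal A$. At most $\Delta'm$ items are ever released, so releases raise $\Psi$ by at most $1/2$ in total.

*Cut.* Suppose there is a thread with $3\ell$ edges. Its middle $\ell$ edges do not meet the root, so they are uncut arcs. Charge them, and cut one of least stake.

No arc is charged twice. Indeed, each newly charged arc that remains uncut now begins a thread of at most $\ell$ edges that ends at the root. Agents will only move within their current faces. By Lemma 2.1, the blocks of this thread therefore persist as long as the arc is fractional. So the arc never again has $\ell$ edges of a thread on both sides of it.

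The step does not raise $\Gamma$. Block sums are integers, so $\varphi_e(\xi_e)$ has a common value $\varphi$ on the middle edges. If $e$ is the arc that is cut, the first sum in $\Gamma$ falls by at least $4v_e\varphi$. The second rises by $2v_e|\xi_e-n_e|\le4v_e\varphi$.

*Move.* Suppose no earlier step applies and the block graph has $n\ge1$ edges. Let $\Pi$ be the polytope of states in which each agent stays in her current smallest face, the parties agree on uncut arcs, $\xi(A)$ is unchanged for each active item $A$, and (5) holds. Move to a minimizer of $\Psi$ over $\Pi$. We show that it lies on the relative boundary of $\Pi$.

Since no split is available, the direction space $\mathcal L$ of $\Pi$ consists of the circulations that preserve $\xi(A)$ for all active items. Partition the edges into $n'$ maximal threads, counting a cycle of size-two blocks as one thread. Since no cut is available, $n<3\ell n'$.

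Replace each thread by a single edge. In each component of the resulting graph, all vertices except possibly one have degree at least three. So the circulations form a space of dimension at least $n'/3$. Since no release is available, there are at most $n/(18\ell)<n'/6$ active items. Hence $\dim\mathcal L>n'/6$.

A circulation is constant up to sign along each thread, so we describe it by a vector $d\in\mathbb R^{n'}$. At any point of $\Pi$, the second derivative of $\Phi_a$ in direction $d$ is
$$\Phi_a\Big[\Big(\sum_{e\in A_a}\gamma_{ae}d_e\Big)^2-2\beta\sum_{e\in A_a}d_e^2\Big].$$
Here $d_e$ is the change in $\xi_e$, and $\gamma_{ae}=\pm\alpha+\beta\varphi'_e(\xi_e)$ satisfies $|\gamma_{ae}|\le2\alpha$.

Let $M_1$ be the positive semidefinite matrix obtained by summing the first terms over $a$. Let $-M_2$ be the diagonal matrix obtained by summing the second terms and adding the Hessian of the middle term of $\Psi$. Then $M_2$ is positive definite. Since $\Gamma$ is concave, the second derivative of $\Psi$ is at most $d^\top(M_1-M_2)d$. For each thread $\omega$, let $n_{a\omega}<3\ell$ count the arcs of $A_a$ whose seller's value lies on $\omega$. Then
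$$(M_1)_{\omega\omega}\le4\alpha^2\sum_a\Phi_an_{a\omega}^2\le\frac{2\beta}{12}\sum_a\Phi_an_{a\omega}\le\frac1{12}(M_2)_{\omega\omega}.$$
So $M_2^{-1/2}M_1M_2^{-1/2}$ has trace at most $n'/12$. Its compression to the subspace $M_2^{1/2}\mathcal L$, whose dimension exceeds $n'/6$, has an eigenvalue below 1. Thus $\Psi$ has a negative second derivative in some direction of $\mathcal L$. No relative interior point of $\Pi$ is a minimizer.

*The outcome.* After each move, some agent's face is smaller or a split is available. Faces never grow, and there can be only finitely many splits, releases and cuts. So the process ends, with all values integral and all items released. At that point $\Psi<1$, and each summand of $\Psi$ is non-negative.

An arc on which the parties disagree contributes $v_e$ to $\Gamma$, and $\Gamma<4\Gamma_0$. This gives (3) of the lemma. For $A\in\mathcal A$ we had $\xi(A)=x(A)$ until its release, so $\Phi_a<1$ gives (2).

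For a final layer $L$ and $S\subseteq L$ we claim that $z(S)\le(r_k+K_1/\kappa_k)f_L(S)$. If $f_L(S)>0$, apply (5) at the time of release and $\Phi_a<1$ to the closure of $S$. If $f_L(S)=0$, then $\xi$ vanished on $S$ at release, and integer values never change. Finally, submodularity gives $\sum_Lf_L(S\cap L)\le f_k(S)$ for $S\subseteq E_k$. Summing over layers gives (1). ∎

THEOREM 4.1 *For every network as in Section 2 and every $0<\varepsilon\le1$, there is an $(\varepsilon,K)$-equilibrium with*
$$K=O\big(\sqrt\Delta\;\varepsilon^{-1}\log^4(2\Delta mR)\big).$$

**Proof.** We again use Corollary 2.1 with $\theta=\varepsilon/4$. Set
$$T=\lceil\log_2(2mR)\rceil,\qquad\theta'=\theta/T,\qquad\ell=\lceil64/\theta'\rceil,\qquad\Delta'=(T+2)\Delta .$$
Take $K_1$ from Lemma 4.1 and let $K=(T+1)K_1$, which is of the stated order.

We construct outcomes $z^j$ in rounds $j=0,1,\dots,T$. Round $j$ uses
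$$W_j(z)=W(z)-\theta'\sum_{h<j}\|z-z^h\|_v ,$$
with the new terms assigned to the sellers. Let $\hat W_j$ be the sum of the concave extensions (least concave majorants) of these valuations. We also keep a list, initially empty, of constraints $x(F)\le b_{kF}$ on flats. A flat may be listed more than once. At the start of round $j$, the list for each $k$ consists of at most $j$ chains.

*One round.* Let $r_k=1+jK_1/\kappa_k$. Let $x^j$ maximize $\hat W_j$ over the real vectors $0\le x\le\bar x$ that lie in every $r_kP_k$ and satisfy the listed constraints. The zero vector is feasible in round 0, and we will see that $z^{j-1}$ is feasible in round $j$.

Linear programming duality gives prices, and tolls on constraints that are tight at $x^j$, at which $x^j$ gives each agent a point of $\operatorname{conv}D_i$. The tight sets of $r_kP_k$ are closed under union and intersection. By uncrossing, we may assume that its tolls are supported on a chain.

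Replace each set of this chain by its closure. The arcs added have $x^j_e=0$, because the set was tight. So the new sets are tight. Buying prices rise only on arcs with $x^j_e=0$, so $x^j$ remains optimal for each agent. Add this chain of flats to the list, with $b_{kF}=x^j(F)=r_kf_k(F)$. The total toll vector $t^j$ now comes from listed constraints that are tight at $x^j$.

Apply Lemma 4.1 to $x^j$ with $Q_i=\operatorname{conv}D_i$. Let $\mathcal A$ consist of the non-empty differences of consecutive sets in each listed chain, starting from the empty set. Let $z^j$ be the sellers' choices, and let $\rho_j$ be the total stake of the arcs on which the parties disagree. The $h$-th distinct non-empty flat $F$ of a chain has $f_k(F)\ge h\kappa_k$. Hence
$$|z^j(F)-x^j(F)|\le hK_1\le K_1f_k(F)/\kappa_k .$$

Add $z^j(F)-x^j(F)$ to each listed bound $b_{kF}$. Then $z^j$ is feasible for the next round, and every listed constraint with a positive toll is tight at $z^j$. All listed bounds satisfy $b_{kF}\ge(1-(j+1)K_1/\kappa_k)f_k(F)$. So $z^j$ and the tolls of round $j$ satisfy (E2) and (E3). Also,
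$$t^j\cdot x\le t^j\cdot z^j\quad\text{for every }x\text{ feasible in round }j+1. \tag{6}$$

*Stopping.* If $\rho_j=0$, every agent demands $z^j$, so $z^j$ maximizes $W_j(z)-t^j\cdot z$. The function $W-W_j$ is $j\theta'$-Lipschitz in $\|\cdot\|_v$, and $j\theta'\le\theta$. Hence $z^j$ is $\theta$-optimal at $t^j$ and we are done.

*Progress.* If the parties disagree on $e$, then $x_e^j$ is fractional. The part of the buyer's polytope $\operatorname{conv}D_i$ in the box $[\lfloor x^j\rfloor,\lceil x^j\rceil]$ is integral. So she demands bundles with both roundings of $x^j_e$. By Lemma 2.3, adopting the sellers' choices costs the buyers at most $2\rho_j$ in total. Therefore, for all real $0\le x\le\bar x$,
$$\hat W_j(x)-t^j\cdot x\le W_j(z^j)-t^j\cdot z^j+2\rho_j .$$
Combining this with (6) and the optimality of $x^{j+1}$,
$$W_j(z^j)\le\hat W_{j+1}(x^{j+1})\le\hat W_j(x^{j+1})-\theta'\|x^{j+1}-z^j\|_v\le W_j(z^j)+2\rho_j-\theta'\|x^{j+1}-z^j\|_v .$$
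Thus $\|x^{j+1}-z^j\|_v\le2\rho_j/\theta'$. In Lemma 4.1, $\varphi_e(x_e)$ is at most the distance from $x_e$ to the nearest integer. Hence
$$\rho_{j+1}\le\frac{16}\ell\cdot\frac{2\rho_j}{\theta'}\le\frac{\rho_j}2 .$$
Since $\rho_0\le mRv_{\min}$, reaching round $T$ gives $\rho_T<v_{\min}$, and so $\rho_T=0$. ∎

## 5 Impossibility

The lower bounds use only two-sided markets, quotas and equal stakes. They are built from the following market.

EXAMPLE 1 *A **ring** has $\ell$ sellers and $\ell$ buyers placed alternately around a cycle. Its $2\ell$ arcs are alternately red and blue, and each has $\bar x_e=1$. An agent with red arc $e$ and blue arc $g$ has valuation*
$$\tfrac12x_e-\tfrac12|x_e+x_g-1| .$$
*This is $M^\natural$-concave, and all stakes can be taken to be 1. The ring is **red** in an outcome if exactly its red arcs are used, and **blue** if exactly its blue arcs are used.*

LEMMA 5.1 *Let $\varepsilon\ell<1$. Suppose each red arc of a ring carries total toll $\tau$, the blue arcs carry none, and (E1) holds with taxes in $[0,\varepsilon]$. Then either the ring is red and $\tau\le1+\varepsilon$, or it is blue and $\tau\ge1-\varepsilon$.*

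**Proof.** By (E1), the outcome maximizes the total utility of the ring's agents. Before taxes this total is $(1-\tau)\ell$ for a red ring and 0 for a blue ring. In both cases taxes lower it by at most $\varepsilon\ell$. In any other outcome, a positive and even number of agents have $x_e+x_g\ne1$. The total is then at most $\max\{0,(1-\tau)\ell\}-1$, which is not optimal. Comparing red with blue gives the bounds on $\tau$. ∎

Take one ring with $\ell\ge2$ and $\varepsilon\ell<1$, and put a quota of $\lfloor\ell/2\rfloor$ on its red arcs. A red ring exceeds the quota by at least $\lfloor\ell/2\rfloor$. A blue ring leaves it empty while the toll is positive. So every $(\varepsilon,K)$-equilibrium has
$$K\ge\lfloor\ell/2\rfloor. \tag{7}$$
When $\varepsilon=0$ this holds for every $\ell$. Without taxes, the adjustment can thus be proportional to the size of the market.

For larger overlap we combine rings with a random set system, in the manner of lower bounds for packing problems (Klein and Young 2015).

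LEMMA 5.2 *Let $b,s$ be positive integers with $\sqrt b\le s\le b/4$, and let $\Delta\ge8b\,e^{16s^2/b}$. A set of size $4b$ has $\Delta$ subsets of size $2b$ such that every subset of size $2b$ meets one of them in at least $b+s$ elements.*

**Proof.** A uniformly random subset of size $2b$ meets a fixed one in exactly $b+j$ elements with probability $\pi_j=\binom{2b}{b+j}^2\big/\binom{4b}{2b}$. Standard bounds on central binomial coefficients give $\pi_0\ge1/(2\sqrt b)$. For $0\le j\le b/2$,
$$\frac{\pi_j}{\pi_0}=\prod_{i=1}^j\Big(\frac{b-j+i}{b+i}\Big)^2\ge(1-j/b)^{2j}\ge e^{-4j^2/b}.$$
Summing over $s\le j\le2s$, the intersection has size at least $b+s$ with probability at least $\frac12e^{-16s^2/b}$. Choose $\Delta$ subsets independently. They fail with probability at most $2^{4b}e^{-4b}<1$. ∎

THEOREM 5.1 *There is a constant $c>0$ with the following property. For all $0<\varepsilon\le1/48$ and all integers $\Delta\ge1$, there is a two-sided market with unit stakes and quotas of overlap at most $\Delta$ in which every $(\varepsilon,K)$-equilibrium has*
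$$K\ge\begin{cases}c\,\sqrt\Delta\,/\varepsilon&\text{if }\Delta\le\varepsilon^{-2},\\[2pt]c\,\varepsilon^{-2}\ln(1+\varepsilon^2\Delta)&\text{if }\Delta\ge\varepsilon^{-2}.\end{cases}$$
*In particular, $K\ge\frac c3\varepsilon^{-2}\ln\Delta$ when $\Delta\ge\varepsilon^{-3}$.*

**Proof.** Let $\ell=\lceil1/\varepsilon\rceil-1$, so that $\varepsilon\ell<1$ and $\ell\ge1/(2\varepsilon)$. Let $C=8e^{64}$ and
$$b=\Big\lfloor\frac{\ln(1+\varepsilon^2\Delta)}{2C\varepsilon^2}\Big\rfloor .$$
If $b<64$, the claimed bound is $O(c/\varepsilon)$, and it follows from (7) for small $c$. So assume $b\ge64$.

Let $s=\lceil\max\{\sqrt b,6\varepsilon b\}\rceil$. Then $s\le b/4$ and $s^2/b\le4\max\{1,36\varepsilon^2b\}$. Using $\sqrt{1+y}\,\ln(1+y)\le y$ with $y=\varepsilon^2\Delta$, we get
$$8b\,e^{16s^2/b}\le Cb\,e^{C\varepsilon^2b}\le\Delta .$$
Take $4b$ disjoint rings, and take the $\Delta$ sets of rings given by Lemma 5.2. For each of these sets, impose a quota of $b\ell$ on the red arcs of its $2b$ rings.

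Let $\gamma=s/(6b)$, so that $\varepsilon\le\gamma<1$. Suppose there is an $(\varepsilon,K)$-equilibrium with $K\le\gamma b\ell$. By Lemma 5.1 each ring is red or blue. Let $J$ be the set of red rings, and let $\Lambda$ be the sum of the tolls on the quotas.

By (E3), a quota with a positive toll covers at least $(1-\gamma)b$ red rings, and hence at most $(1+\gamma)b$ blue ones. Sum the toll per red arc over the red rings, and then over the blue rings. Lemma 5.1 gives
$$(1+\gamma)|J|\ge(1-\gamma)b\Lambda,\qquad(1-\gamma)(4b-|J|)\le(1+\gamma)b\Lambda .$$
Eliminating $\Lambda$,
$$|J|\ge2b\,\frac{(1-\gamma)^2}{1+\gamma^2}\ge2b-4\gamma b .$$
So some set of $2b$ rings has at most $4\gamma b$ members outside $J$. By Lemma 5.2, some quota covers at least $b+s-4\gamma b=b+2\gamma b$ red rings. It is exceeded by at least $2\gamma b\ell$, which contradicts (E2).

Therefore $K>\gamma b\ell\ge\ell\max\{\sqrt b/6,\ \varepsilon b\}$. If $\Delta\le\varepsilon^{-2}$, then $b=\Omega(\Delta)$ and the first term gives the claim. Otherwise the second term does. For the last statement, note that $\Delta\ge\varepsilon^{-3}$ implies $\varepsilon^2\Delta\ge\Delta^{1/3}$. ∎

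The proof shows where the two factors of $1/\varepsilon$ come from. One is the cost of balancing many overlapping quotas. The other is due to the network, which can force about $1/\varepsilon$ trades to move together despite the taxes.

## 6 Conclusion

With $M^\natural$-concave valuations and finite stakes, prices can ration shared polymatroid capacity in any trading network, provided small taxes and a small adjustment of capacities are both allowed. Neither separability nor two-sidedness is needed. Up to logarithmic factors, the worst-case adjustment is $\varepsilon^{-1}\min\{\sqrt\Delta,\varepsilon^{-1}\}$.

Two questions remain open. We do not know whether the dependence on $R$ in Theorem 3.1 is necessary. We also do not know whether the dependence on $m$ can be removed from Theorem 4.1. For a single polymatroid and equal stakes, our results place the best size-independent bound between the orders $1/\varepsilon$ and $1/\varepsilon^2$.
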